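# PARALLEL PROJECTIONS ONTO HALF-SPACES WITHOUT THE UPPER-LEVEL STEP: A DOUBLY EXPONENTIAL LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel projection method of Gibali and Suleiman uses an upper-level step to find the solution nearest to a given point $p$. We study what is lost when this step is omitted and the method is started at $p$, for a lower level given by $N$ half-spaces and no split constraint. The limit is known to be at most twice as far from $p$ as the nearest solution. We prove that the worst ratio over all admissible weights is $2-2^{-2^{\Theta(N)}}$. For equal weights and a fixed relaxation, the gap between the worst ratio and 2 lies between $cN^{-3/2}2^{-N}$ and $2^{-c\sqrt N}$ for large $N$.

**Keywords.** Best approximation; Bilevel problems; Fourier–Motzkin elimination; Parallel projections; Products of projections.

## 1. INTRODUCTION

In the *split inverse problem* of Censor, Gibali and Reich [1], one seeks a solution of one problem whose image under a linear operator $A$ solves another. Gibali and Suleiman [2] studied a bilevel version. Its lower-level solution set $\Omega$ consists of the common solutions of $N$ *equilibrium problems*
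$$x\in C_i,\qquad f_i(x,y)\ge0\quad\forall y\in C_i,$$
that satisfy $Ax\in Q$. Its upper level is the variational inequality on $\Omega$ for a strongly monotone mapping $B$. Their method averages $N$ extragradient steps with weights $\delta_n^i$, makes a CQ step to obtain a point $u_n$, and ends with the *upper-level step*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)u_n-\alpha_n\mu B(u_n).\tag{1.1}$$

The example in [2, Section 4] has $B(x)=x-p$. It is the *best approximation problem*
$$\min\{\|x-p\|:\ x\in\Omega\},\tag{1.2}$$
where $\Omega$ is an intersection of half-spaces. For $p\notin\Omega$, the last term of (1.1) rules out linear convergence, because $\sum\alpha_n=\infty$. The choice $B\equiv0$ is proposed in [2, Section 5]. With it, parallel projections onto half-spaces converge linearly [3], but the limit $x_\infty$ need not solve (1.2). Starting from $x_0=p$, we measure the loss by
$$\varrho=\frac{\|x_\infty-p\|}{\operatorname{dist}(p,\Omega)}.$$

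Fejér monotonicity gives $\varrho\le2$; see [3], and [4] for the same bound in the study of implicit regularization. The familiar device of turning a vector by many small projections gives $\varrho\ge2-O(1/N)$ with $N$ half-planes.

The problem is related to the inequality
$$\|x-Tx\|^2\le c\,\big(\|x\|^2-\|Tx\|^2\big),\tag{1.3}$$
where $T$ is an arbitrarily long product of projections onto finitely many subspaces. Kirchheim, Kopecká and Müller showed that $c$ can be bounded in terms of the number and the dimensions of the subspaces, regardless of their angles; see [5] and the account in [6]. By the examples of Paszkiewicz [7] and of Kopecká and Müller [6], the number alone does not suffice. To our knowledge, the growth of the best constant $c_N$ for $N$ hyperplanes has not been determined.

Our aim is to find the worst ratio $\varrho_N$ for $N$ half-spaces, without a split constraint, over all weights allowed in [2]. We prove that
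$$\log\log\frac1{2-\varrho_N}=\Theta(N)\qquad\text{and}\qquad\log\log c_N=\Theta(N).$$
Twelve half-spaces already permit $\varrho>1.9999$. In our example, the method carries out Fourier–Motzkin elimination and uses the doubly exponentially many redundant inequalities that it produces.

This example needs very uneven weights. For equal weights we show that the gap to 2 is at least singly exponential, and that it can still be as small as $2^{-c\sqrt N}$.

Section 2 collects definitions and auxiliary facts. Section 3 states the method and proves the bounds. Section 4 works out the smallest instance of the construction, and Section 5 summarizes the results.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $P_K$ is the metric projection onto $K$, and $t_+=\max\{t,0\}$. For $v\ne0$, put $K(v)=\{x:\langle v,x\rangle\le0\}$. For an orthogonal projection $P$, put $P^\perp=I-P$.

For a linear map $T$ on $\mathbb R^d$ with $\|T\|\le1$, let
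$$E_T(x)=\|x\|^2-\|Tx\|^2.$$
Then $\sqrt{E_T}$ is a seminorm bounded by the norm. The eigenvalues of the form $E_T$ are denoted by $\nu_1(T)\ge\dots\ge\nu_d(T)$, and $\nu_{d+1}(T):=0$.

Let $L\ge1$ and let $\mathcal A$ be a finite set of unit vectors. We call $T$ *$(L,\mathcal A)$-regular* if

- (R1) $\langle x-Tx,y\rangle^2\le L\,E_T(x)E_T(y)$ for all $x,y$;
- (R2) $L^{-1}S\le E_T\le LS$ for some form $S=\sum_{a\in\mathcal A}w_a\langle a,\cdot\rangle^2$ with $w_a\ge0$.

The identity is regular, and regularity persists when $L$ or $\mathcal A$ is enlarged. Condition (R1) implies
$$\|x-Tx\|^2\le L\,E_T(x).\tag{2.1}$$

**Lemma 2.1.** [8] *If $V,V'\subset\mathbb R^d$ are nonzero subspaces of equal dimension, then $\|P_V-P_{V'}\|=\max\{\operatorname{dist}(v,V'):v\in V,\ \|v\|=1\}$.*

**Lemma 2.2.** *If $T_1,T_2$ are $(L,\mathcal A)$-regular, then $T=T_2T_1$ is $(3L^2,\mathcal A)$-regular.*

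*Proof.* Write $E_j=E_{T_j}$, so that $E_T(x)=E_1(x)+E_2(T_1x)$. By (2.1), $\sqrt{E_2(T_1x)}$ and $\sqrt{E_2(x)}$ differ by at most $\sqrt{LE_1(x)}$. Hence $E_T$ and $E_1+E_2$ agree up to a factor $3L$, which gives (R2). Condition (R1) follows from
$$|\langle x-Tx,y\rangle|\le\sqrt{LE_1(x)E_1(y)}+\sqrt{LE_2(T_1x)E_2(y)}\le\sqrt{LE_T(x)\,(E_1+E_2)(y)}.\qquad\square$$

The next fact is known, and we include its short proof.

**Lemma 2.3.** *If $\langle v_1,v_2\rangle\le0$, then alternating projections onto $K(v_1)$ and $K(v_2)$, started at $x$, converge to the projection of $x$ onto $K(v_1)\cap K(v_2)$.*

*Proof.* They converge to some point $\bar x$ of the intersection [3]. Projecting onto one half-space does not decrease the inner product with the other normal. So once the projection onto $K(v_i)$ has moved the point, $\langle v_i,\cdot\rangle$ stays nonnegative, and $\langle v_i,\bar x\rangle=0$. Since $x-\bar x$ lies in the cone generated by these $v_i$, the point $\bar x$ is the projection. $\square$

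The last lemma uses the folding idea of Ben-Tal and Nemirovski [9], in the form of the reflection relations of Kaibel and Pashkovich [10].

**Lemma 2.4.** *Let $D=2^m$, $m\ge1$. There is a polygon $\Pi\subset\{(t,s):1\le t\le2,\ s\ge t^D\}$ that is an affine image of a polytope with at most $11m^2$ facets and contains, for each $t\in[1,2]$, a point $(t,s)$ with $s\le e\,t^D$.*

*Proof.* Put $q=1+1/D$, $v_j=(q^{-j},1,q^j)$ and $\mathcal C_l=\operatorname{cone}\{v_0,\dots,v_l\}$. Let $\varphi(v)=\langle(q^l,0,-q^{-l}),v\rangle$ and $w=(-q^{-l},0,q^l)$. For $j\le l$ we have $\varphi(v_j)\ge0$ and $v_j+\varphi(v_j)w=v_{2l-j}$. Therefore
$$\mathcal C_{2l}=\{v+rw:\ v\in\mathcal C_l,\ 0\le r\le\varphi(v)\}.$$

Take $l=4D^2=2^{2m+2}$ and set the first coordinate equal to 1. This describes $\Gamma=\operatorname{conv}\{(q^j,q^{2j}):0\le j\le l\}$ by linear equations and $4m+6$ inequalities, with bounded auxiliary variables. The polygon $\Gamma$ lies above the parabola $s=t^2$. For each $t\in[1,q^l]$, it contains a point $(t,s)$ with $s\le qt^2$.

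Since $q^l\ge e2^D$ and $q^{D-1}\le e$, we may take
$$\Pi=\{(t_0,t_m):\ t_0\le2,\ (t_{i-1},t_i)\in\Gamma\text{ for }i=1,\dots,m\}.$$
This uses $m(4m+6)+1\le11m^2$ inequalities. $\square$

## 3. MAIN RESULTS

We work under the following conditions.

**Assumption 3.1.**

- (A1) $K_i=\{x\in H:\ell_i(x)\le0\}$, where $\ell_i(x)=\langle a_i,x\rangle-b_i$ and $\|a_i\|=1$, for $i=1,\dots,N$.
- (A2) $\Omega=\bigcap_iK_i$ is nonempty and $p\notin\Omega$.
- (A3) The weights satisfy $\sum_i\delta_n^i=1$ and $\inf_{n,i}\delta_n^i>0$.
- (A4) The relaxations satisfy $\omega_n^i\le1$ and $\underline\omega:=\inf_{n,i}\omega_n^i>0$.

**Algorithm 3.1.**

**Initialization:** Set $x_0=p$.

**Iterative step:** With $\lambda_n^i=\delta_n^i\omega_n^i$, compute
$$x_{n+1}=x_n-\sum_{i=1}^N\lambda_n^i\,(x_n-P_{K_i}x_n).$$

**Remark 3.1.** In [2, Algorithm 3.1], let $C_i$ and $Q$ be the whole spaces, let $B\equiv0$, and put $f_i(x,y)=\frac12\ell_i(y)_+^2-\frac12\ell_i(x)_+^2$. This bifunction is monotone, jointly weakly continuous, convex in $y$, and of Lipschitz type with arbitrary constants. Its solution set is $K_i$. The method of [2], with proximal parameters $\rho_n^i$, then becomes Algorithm 3.1 with $\omega_n^i=(1-\beta_n)\rho_n^i/(1+\rho_n^i)$. Condition (A3) is condition (B1) of [2].

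Let $\varrho_N$ be the supremum of $\varrho$ under Assumption 3.1. We write
$$\underline\lambda=\inf_{n,i}\lambda_n^i,\qquad h(x)=\max_i\ell_i(x)_+,\qquad g_n=\sum_i\lambda_n^i\ell_i(x_n)_+^2.$$

**Lemma 3.1.** *For $s\le t$, put $G=\sum_{s\le n<t}g_n$ and $Y_i=\sum_{s\le n<t}\lambda_n^i\ell_i(x_n)_+$, so that $x_s-x_t=\sum_iY_ia_i$. Then:*

- (a) $\|x_t-z\|^2\le\|x_s-z\|^2-G+2\sum_iY_i\ell_i(z)$ *for every $z\in H$.*
- (b) *If $h(x_n)\ge\beta$ for $s\le n<t$, then $\beta\|Y\|_1\le G/\sqrt{\underline\lambda}$.*
- (c) *The distance from $x_n$ to each point of $\Omega$ is nonincreasing, $x_n\to x_\infty\in\Omega$, and $1\le\varrho\le2$. If $\operatorname{dist}(p,\Omega)=1$, then $\sum_ng_n\le\varrho(2-\varrho)$.*

*Proof.* Put $y_n^i=\lambda_n^i\ell_i(x_n)_+$. By the Cauchy–Schwarz inequality, $\|x_{n+1}-x_n\|\le\|y_n\|_1\le\sqrt{g_n}$. Part (a) follows by summing
$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-2g_n+2\sum_iy_n^i\ell_i(z)+\|x_{n+1}-x_n\|^2.\tag{3.1}$$
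Since $g_n\ge\underline\lambda\,h(x_n)^2$, we have $h(x_n)\|y_n\|_1\le g_n/\sqrt{\underline\lambda}$, which gives (b).

For $z\in\Omega$, part (a) gives the monotonicity and $\sum g_n<\infty$, so $h(x_n)\to0$. The iterates lie in a finite-dimensional affine space. They therefore have a cluster point in $\Omega$ and converge to it.

Finally, let $z=P_\Omega p$ and $\|p-z\|=1$. Then $\|x_\infty-z\|\ge\varrho-1\ge0$, and (a) gives $\sum g_n\le1-(\varrho-1)^2$. $\square$

The next lemma shows that projections can imitate one step of Fourier–Motzkin elimination [11]. Nearly parallel subspaces are also used to imitate new projections in [6, 7].

**Lemma 3.2.** *Let $\mathcal V\subset\mathbb R^{k+1}$ and $\mathcal V'\subset\mathbb R^k$ be finite sets of nonzero vectors. Suppose that, for each $v\in\mathcal V'$, the vector $(v,0)$ either belongs to $\mathcal V$ or is a positive combination of two members of $\mathcal V$ whose last coordinates have opposite signs. Let $\mathcal V_\varepsilon$ be obtained from $\mathcal V$ by dividing the last coordinates by $\varepsilon$.*

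*Let $x\in\mathbb R^k$, $\eta>0$, and let $\Phi$ be a finite product of projections onto sets $K(v)$, $v\in\mathcal V'$. Then there are $\varepsilon>0$ and a finite product $\Psi$ of projections onto sets $K(v)$, $v\in\mathcal V_\varepsilon$, with $\|\Psi(x,0)-(\Phi x,0)\|<\eta$.*

*Proof.* Projections are nonexpansive, so errors add. It therefore suffices to treat $\Phi=P_{K(v)}$ for all sufficiently small $\varepsilon$. The case $(v,0)\in\mathcal V$ is immediate.

Otherwise, after positive scaling, $v=v^++v^-$ and the two members are $(v^+,1)$ and $(v^-,-1)$. The corresponding half-spaces for $\mathcal V_\varepsilon$ intersect in
$$W_\varepsilon=\{(u,r):\ \varepsilon\langle v^-,u\rangle\le r\le-\varepsilon\langle v^+,u\rangle\}.$$
For small $\varepsilon$ their normals have a negative inner product. By Lemma 2.3, finite products applied to $(x,0)$ approximate $(u_\varepsilon,r_\varepsilon)=P_{W_\varepsilon}(x,0)$.

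Put $u^*=P_{K(v)}x$. Since $u_\varepsilon\in K(v)$ and $(u^*,\varepsilon\langle v^-,u^*\rangle)\in W_\varepsilon$,
$$\|x-u^*\|^2+\|u_\varepsilon-u^*\|^2+r_\varepsilon^2\le\|x-u_\varepsilon\|^2+r_\varepsilon^2\le\|x-u^*\|^2+O(\varepsilon^2).$$
Hence $(u_\varepsilon,r_\varepsilon)\to(u^*,0)$. $\square$

**Theorem 3.1.** *Let $d\ge4$ be even and $N\ge d$. There are $N$ half-spaces in $\mathbb R^d$ and a point $p$ such that, for any relaxations satisfying (A4), some weights satisfying (A3) give*
$$2-\varrho<6\,(N-d+2)^{-2^{d/2-2}}.$$

*Proof.* Write $d=2m+2$ and put
$$n_j=(N-2m)^{2^j},\qquad R=\sqrt{n_m}\ge2,\qquad\zeta(t)=(1,R(2t-3))\in\mathbb R^2.$$
Let $\Theta_j=\{1+l/(n_j-1):l=0,\dots,n_j-1\}$. Identify $\mathbb R^d$ with $\mathbb R^2\oplus\mathbb R^{2m}$, let $e_1,\dots,e_{2m}$ be the standard basis of the second summand, and put $e_{2m+1}=0$. Take $p=(1,0)$ in the first summand. Consider the $N$ vectors
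$$\begin{gathered}\zeta(t)+e_1\quad(t\in\Theta_0),\\ v_j=-e_{2j-1}+e_{2j},\qquad v_j'=-e_{2j-1}-n_{j-1}e_{2j}+(n_{j-1}+1)e_{2j+1}\quad(1\le j\le m).\end{gathered}\tag{3.2}$$

**Step 1: elimination.** Suppose that we have the vectors $\zeta(t)+e_{2j-1}$ for $t\in\Theta_{j-1}$, and put $n=n_{j-1}$. Adding $v_j$ or $v_j'$ eliminates $e_{2j-1}$ and gives
$$\zeta(t)+e_{2j},\qquad\zeta(t')-ne_{2j}+(n+1)e_{2j+1}\qquad(t,t'\in\Theta_{j-1}).$$
Combining these with coefficients $\frac n{n+1}$ and $\frac1{n+1}$ eliminates $e_{2j}$ and gives $\zeta\big(\frac{nt+t'}{n+1}\big)+e_{2j+1}$. By base-$n$ expansion, the argument of $\zeta$ runs through all of $\Theta_j$. The vectors $v_i,v_i'$ with $i>j$ are unaffected. After $2m$ eliminations we obtain the planar vectors $\zeta(t)$, $t\in\Theta_m$.

**Step 2: a half-turn in the plane.** The boundary of $K(\zeta(t))$ contains the ray with polar angle $\frac\pi2+\arctan(R(2t-3))$. As $t$ increases through $\Theta_m$, this angle starts in $(0,1/R)$, ends in $(\pi-1/R,\pi)$, and has increments at most $2R/(R^2-1)\le3/R<\pi/2$.

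Project $p$ onto these half-planes in this order. Each projection moves the point to the next ray and multiplies its norm by the cosine of the increment. The squared increments sum to at most $3\pi/R$, so the final norm is at least $1-3\pi/(2R)$. The final point is thus within $(3\pi/2+1)/R<6/R$ of $-p$.

**Step 3: lifting.** Positive rescaling of coordinates preserves the relations of Step 1. We may therefore apply Lemma 3.2 $2m$ times, undoing the eliminations in reverse order. We obtain a rescaling of the last $2m$ coordinates of (3.2), with half-spaces $K_1,\dots,K_N$, and a finite product $\Psi$ of the projections $P_{K_i}$ such that
$$\|\Psi p+p\|<6/R.\tag{3.3}$$
Both $0$ and $-p$ lie in $\Omega$. Also $p=\zeta(3/2)$ is a nonnegative combination of the normals, so $P_\Omega p=0$.

Putting all weight on one index for $l$ steps imitates the corresponding projection with relative error at most $(1-\underline\omega)^l$. Hence finitely many steps with weights in $\{0,1\}$ give $\|x_n+p\|<6/R$. By continuity, this remains true when the weights are perturbed to be positive. Use equal weights afterwards. Lemma 3.1(c) gives $\|x_\infty+p\|<6/R$, so $\varrho>2-6/R$. $\square$

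We now show that no example does essentially better. The main step is a bound for products that is independent of their length.

**Lemma 3.3.** *There is an absolute constant $c\ge1$ with the following property. Let $L\ge\max\{d,2\}$ and $|\mathcal A|\le L$. Let $\mathcal Z$ be a family of at most $L$ subspaces of $\mathbb R^d$ of codimension $r$. Then there is a set $\mathcal A'\supset\mathcal A$ of at most $L^c$ unit vectors such that $T=T_m\cdots T_1$ is $(L^c,\mathcal A')$-regular whenever*

- (i) *each $T_j$ is $(L,\mathcal A)$-regular;*
- (ii) *for each $j$ there is $Z_j\in\mathcal Z$ with $\operatorname{dist}(\cdot,Z_j)^2\le LE_{T_j}$;*
- (iii) $\gamma:=\nu_{r+1}(T)\le L^{-c}$.

*Proof.* Write $X\lesssim X'$ if $X\le L^{c'}X'$ for an absolute constant $c'$ that does not depend on $c$. Put $E_j=E_{T_j}$, $P_j=P_{Z_j}$, $D_j=P_{j+1}-P_j$, $U_j=T_j\cdots T_1$ and $U_0=I$. We shall compare $E_T$ with the form
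$$S(x)=\|P_1^\perp x\|^2+\sum_{j<m}\|D_jx\|^2+\sum_{j\le m}E_j(P_jx).$$

**Step 1: the subspaces move little.** Let $\varepsilon_j=\max_{\|x\|\le1}E_j(P_jx)$. We claim that
$$\sum_j\|D_j\|^2+\sum_j\varepsilon_j\lesssim\gamma,\qquad\text{and hence}\qquad S(x)\lesssim\|x\|^2.\tag{3.4}$$
This is trivial if $r=d$. Otherwise, let $W$ be spanned by eigenvectors of $E_T$ for its $d-r$ smallest eigenvalues. Since $\gamma\le1/2$, we have $\|U_jw\|^2\ge\|w\|^2/2$ on $W$. Thus $W_j=U_jW$ has dimension $d-r$.

Let $\tau_j$ be the trace of the form $E_j\circ U_{j-1}$ on $W$. Then $\sum\tau_j\le d\gamma$, and $E_j(v)\le2\tau_j$ for unit vectors $v\in W_{j-1}$. By (ii), (2.1) and Lemma 2.1,
$$\|P_{W_{j-1}}-P_j\|^2\le2L\tau_j,\qquad\|P_{W_{j-1}}-P_{W_j}\|^2\le2L\tau_j.$$
So $\|D_j\|^2\lesssim\tau_j+\tau_{j+1}$ and $\varepsilon_j\lesssim\tau_j$, which proves (3.4).

**Step 2: one orbit.** Fix $x$ and put
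$$x_j=U_jx,\quad\eta_j=E_j(x_{j-1}),\quad\Delta=\max_j\|x_j-x\|,\quad\mathcal E=E_T(x)+\gamma\Delta^2.$$
Then $\sum\eta_j=E_T(x)$. By (2.1) and (ii), both $\|P_j^\perp x_{j-1}\|^2$ and $\|P_j^\perp x_j\|^2$ are $\lesssim\eta_j$.

Let $\xi_j=\|D_jx\|+\|D_j\|\Delta$, so that $\|D_jx_k\|\le\xi_j$ for every $k$. We have
$$\xi_j\le\|P_j^\perp x_j\|+\|P_{j+1}^\perp x_j\|+2\|D_j\|\Delta,\qquad\sqrt{E_j(P_jx)}\le\sqrt{\eta_j}+\|P_j^\perp x_{j-1}\|+\sqrt{\varepsilon_j}\,\Delta.$$
Together with (3.4), this yields
$$\sum_j\xi_j^2\lesssim\mathcal E,\qquad S(x)\lesssim\mathcal E.\tag{3.5}$$

**Step 3: a spanning tree.** Form the graph whose vertices are the distinct subspaces among the $Z_j$, and whose edges are the pairs $\{Z_j,Z_{j+1}\}$ with $Z_j\ne Z_{j+1}$. Let $n_f$ count the indices $j$ that give the edge $f$. Choose a spanning tree maximizing $\sum n_f$, and root it at $Z_1$. Let $\pi_j$ be the tree path from $Z_j$ to $Z_{j+1}$. From now on, $f$ denotes a tree edge.

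By maximality, $f\in\pi_j$ implies $n_{\{Z_j,Z_{j+1}\}}\le n_f$. So $f$ lies on at most $L^2n_f$ of the paths $\pi_j$. Consequently, for any numbers $\chi_f\ge0$,
$$\sum_j\Big(\sum_{f\in\pi_j}\chi_f\Big)^2+\Big(\sum_f\chi_f\Big)^2\lesssim\sum_fn_f\chi_f^2.\tag{3.6}$$
The number $\xi_j$ depends only on the pair $\{Z_j,Z_{j+1}\}$. Writing $\xi_f$ for it, we have $\sum n_f\xi_f^2\lesssim\mathcal E$.

Fix $y$ and project it down the tree. That is, put $y^{Z_1}=P_1y$, and $y^Z=P_Zy^{Z'}$ when $Z'$ is the parent of $Z$. For $f=\{Z',Z\}$, put
$$v_f=y^{Z'}-y^Z=(P_{Z'}-P_Z)y^{Z'}\in Z^\perp.$$

Summing along the path from the root gives $\|P_Z^\perp y\|^2\lesssim S(y)$ for every vertex $Z$. Since $\|y-y^Z\|\le\|P_Z^\perp y\|+\|y-y^{Z'}\|$, also $\|y-y^Z\|^2\lesssim S(y)$. By (3.4), $S(y^Z)\lesssim S(y)$. Therefore
$$\sum_fn_f\|v_f\|^2+\sum_jE_j(y^{Z_j})\le\sum_ZS(y^Z)\lesssim S(y).\tag{3.7}$$

**Step 4: summation by parts.** For $1\le k\le m$,
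$$\langle x_k-x,y\rangle=\sum_{j=1}^k\langle x_j-x_{j-1},y^{Z_j}\rangle+\sum_{j=1}^{k-1}\langle x_j,y^{Z_{j+1}}-y^{Z_j}\rangle+\langle x_k,y-y^{Z_k}\rangle-\langle x,P_1^\perp y\rangle.$$
We show that each of the four terms has absolute value $\lesssim\sqrt{\mathcal E\,S(y)}$.

For the first term, use (R1) for $T_j$, the Cauchy–Schwarz inequality and (3.7).

In the second term, $y^{Z_{j+1}}-y^{Z_j}=\sum_{f\in\pi_j}\pm v_f$. Each $v_f$ here is orthogonal to a vertex $Z$ of $\pi_j$, and such a vertex satisfies $\|P_Z^\perp x_j\|\le\|P_j^\perp x_j\|+\sum_{f\in\pi_j}\xi_f$. So the term is bounded by
$$\sum_j\Big(\|P_j^\perp x_j\|+\sum_{f\in\pi_j}\xi_f\Big)\sum_{f\in\pi_j}\|v_f\|,$$
and (3.5)–(3.7) apply.

In the third term, $y-y^{Z_k}$ is the sum of $P_1^\perp y$ and fewer than $L$ vectors $v_f$. Each summand has norm $\lesssim\sqrt{S(y)}$ and is orthogonal to some vertex $Z$. Every vertex satisfies $\|P_Z^\perp x_k\|\le\|P_k^\perp x_k\|+\sum_f\xi_f\lesssim\sqrt{\mathcal E}$.

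The fourth term is bounded by $\|P_1^\perp x\|\,\|P_1^\perp y\|$. We have proved that
$$\langle x_k-x,y\rangle^2\lesssim\mathcal E\,S(y).\tag{3.8}$$

**Step 5: regularity.** By (3.4) and (3.8), $\Delta^2\lesssim E_T(x)+\gamma\Delta^2$. If $c$ is large enough, (iii) lets us absorb the last term, and so $\mathcal E\lesssim E_T(x)$. Then (3.5) gives $S\lesssim E_T$, and (3.8) with $k=m$ gives (R1). Moreover,
$$E_T(x)\le2\langle x-Tx,x\rangle\lesssim\sqrt{E_T(x)S(x)},$$
so $E_T\lesssim S$.

Let $\mathcal A'$ consist of $\mathcal A$, the normalized nonzero vectors $P_Za$, and one orthonormal eigenbasis of each $P_Z$ and each $P_Z-P_{Z'}$, where $a\in\mathcal A$ and $Z,Z'\in\mathcal Z$. Then $|\mathcal A'|\le4L^3$. By (R2) for the $T_j$, the form $S$ is within a factor $L$ of a nonnegative combination of the forms $\langle a,\cdot\rangle^2$, $a\in\mathcal A'$. This proves (R2). $\square$

**Theorem 3.2.** *Let $L\ge\max\{d,4\}$, and let $\mathcal A$ be a set of at most $L$ unit vectors in $\mathbb R^d$. Let $T$ be any finite product of matrices $I-S$, where $S=\sum_{a\in\mathcal A}w_aaa^{\mathsf T}$, $w_a\ge0$ and $\|S\|\le3/2$. The coefficients may vary from factor to factor. Then, with an absolute constant $C$,*
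$$\|x-Tx\|^2\le L^{C^{d+1}}\big(\|x\|^2-\|Tx\|^2\big)\qquad\forall x\in\mathbb R^d.$$

*Proof.* Put $L_r=L^{C^r}$. For $r=0,\dots,d$ we construct a set $\mathcal A_r$ of unit vectors, a family $\mathcal Z_r$ of subspaces of codimension $r$, and a factorization $T=T'T_m\cdots T_1$ with $m\ge0$, such that:

- $\mathcal A_r$ and $\mathcal Z_r$ have at most $L_r$ members each;
- all the factors are $(L_r,\mathcal A_r)$-regular;
- for each $j$ there is $Z_j\in\mathcal Z_r$ with $\operatorname{dist}(\cdot,Z_j)^2\le L_rE_{T_j}$.

For $r=0$, take $\mathcal A_0=\mathcal A$, $\mathcal Z_0=\{\mathbb R^d\}$, $T'=I$ and the given factors. They are $(4,\mathcal A)$-regular, because $S/2\preceq2S-S^2\preceq2S$.

Suppose that level $r<d$ has been constructed. Let $\mathcal A_{r+1}$ be the set given by Lemma 3.3, and put $\gamma=L_r^{-c}$. Starting from $T_1$, collect consecutive factors $T_j$ into shortest groups whose product $V$ satisfies $\nu_{r+1}(V)>\gamma$. Merge the leftover factors, whose product has $\nu_{r+1}\le\gamma$, into $T'$.

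Lemma 3.3 applies to the leftover product and to each group without its last factor. By Lemma 2.2, every $V$ and the new $T'$ are $(3L_r^{2c},\mathcal A_{r+1})$-regular.

It remains to find a subspace for each $V$. Here $\lesssim$ hides absolute powers of $L_r$. Since $E_V$ dominates the form of the factor applied first, some $Z\in\mathcal Z_r$ satisfies $\operatorname{dist}(\cdot,Z)^2\lesssim E_V$. Since $\nu_{r+1}(V)>\gamma$ and $Z$ has codimension $r$, some unit vector $z\in Z$ satisfies $E_V(z)>\gamma$.

In (R2) for $V$, all coefficients satisfy $w_a\lesssim1$, and some $a\in\mathcal A_{r+1}$ has $w_a\langle a,z\rangle^2\gtrsim1$. For this $a$, both $w_a\gtrsim1$ and $\|P_Za\|\gtrsim1$. Hence
$$\operatorname{dist}(x,Z\cap a^\perp)^2=\operatorname{dist}(x,Z)^2+\frac{\langle a,P_Zx\rangle^2}{\|P_Za\|^2}\lesssim\operatorname{dist}(x,Z)^2+\langle a,x\rangle^2\lesssim E_V(x).$$
Put $\mathcal Z_{r+1}=\{Z\cap a^\perp:Z\in\mathcal Z_r,\ a\in\mathcal A_{r+1}\setminus Z^\perp\}$. This completes level $r+1$ if $C$ is a large enough absolute constant.

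At level $d$, condition (iii) of Lemma 3.3 holds automatically. So $T$ is regular with constant $3L_d^{2c}\le L_d^C$, and (2.1) finishes the proof. $\square$

We can now prove the counterpart of Theorem 3.1.

**Theorem 3.3.** *Let Assumption 3.1 hold, and let the normals $a_i$ span a space of dimension $d$. Then*
$$2-\varrho\ge(4N)^{-\kappa^d}$$
*with an absolute constant $\kappa$. Moreover, $\log\log\frac1{2-\varrho_N}$ and $\log\log c_N$ are both of exact order $N$ as $N\to\infty$.*

*Proof.* We may assume that $P_\Omega p=0$, $\|p\|=1$ and $H=\mathbb R^d$. For large $M$, put
$$\hat a_i=(a_i,-b_i/M),\qquad S_n=\sum_{i:\ \ell_i(x_n)>0}\lambda_n^i\hat a_i\hat a_i^{\mathsf T}.$$
Then $\|S_n\|\le3/2$. Define $\hat x_0=(p,M)$ and $\hat x_{n+1}=(I-S_n)\hat x_n$. By induction on $n$, as $M\to\infty$ we have $\hat x_n-(x_n,M)\to0$ and $\langle\hat a_i,\hat x_n\rangle\to\ell_i(x_n)$.

Apply Theorem 3.2 in $\mathbb R^{d+1}$ with $L=4N$. With $\bar c=(4N)^{C^{d+2}}$, it gives
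$$\|\hat x_0-\hat x_t\|^2\le2\bar c\sum_{n<t}\langle S_n\hat x_n,\hat x_n\rangle.$$
Let $M\to\infty$ and then $t\to\infty$. By Lemma 3.1(c),
$$\varrho^2\le2\bar c\sum_ng_n\le2\bar c\,\varrho(2-\varrho).$$
Thus $2-\varrho\ge1/(2\bar c)$, which proves the first assertion.

Since $d\le N$, this and Theorem 3.1 give the order of $\log\log\frac1{2-\varrho_N}$. The upper bound for $c_N$ is Theorem 3.2 on the span of the normals.

For the lower bound, take the product $\Psi$ in (3.3), with $d=2\lfloor N/2\rfloor$, and delete the factors that do not move the point. The remaining factors act as projections onto hyperplanes through $0$. For $R\ge6$ we have $\|p-\Psi p\|\ge1$ and $1-\|\Psi p\|^2\le12/R$. Hence $c_N\ge R/12$. $\square$

The last theorem concerns weights that are not too small. Its first part counts critical scales, in the spirit of Vavasis and Ye [12].

**Theorem 3.4.**

- (a) *Under Assumption 3.1,* $\displaystyle 2-\varrho\ge\frac{\sqrt{\underline\lambda}}{32(N+3)2^N}$.
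- (b) *There is $c_0>0$ such that, for every large $N$, one can find $N$ half-spaces in a Euclidean space and a point $p$ for which every choice of parameters with $\underline\lambda\ge2^{-N}$ gives $2-\varrho\le2^{-c_0\sqrt N}$.*

*Proof of (a).* Assume that $P_\Omega p=0$ and $\|p\|=1$. Then $b_i\ge0$, $\|x_n\|\le1$ and $h(x_0)\le1$. For nonempty $J\subset\{1,\dots,N\}$, let
$$\mu(J)=\operatorname{dist}\big(0,\operatorname{conv}\{a_i:i\in J\}\big).$$
List the positive values as $1=\mu_1>\dots>\mu_q$, where $q<2^N$, and put $\mu_{q+1}=0$ and $\eta=2^{-N-2}$.

The *levels* are $0$ and the numbers $2^{-l}\mu_k$ that exceed $\mu_{k+1}$, where $1\le k\le q$ and $0\le l\le N+2$. There are at most $(N+3)2^N$ pairs of consecutive levels $\alpha>\beta$. For such a pair, let $s$ and $t$ be the first times at which $h(x_n)\le\alpha$ and $h(x_n)\le\beta$. If $\beta=0$, take any $t\ge s$ and let $t\to\infty$ at the end. Put $\xi=x_s-x_t$ and $G'=G/\sqrt{\underline\lambda}$. Lemma 3.1 with $z=x_s$ gives
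$$\|\xi\|^2\le2\sum_iY_i\ell_i(x_s),\qquad\beta\|Y\|_1\le G'.$$

**Case 1.** If $\beta\ge\alpha/2$, then $\|\xi\|^2\le2\alpha\|Y\|_1\le4G'$.

**Case 2.** Otherwise $\alpha=\eta\mu_k$ and $\beta=\mu_{k+1}$ for some $k$. Starting from $Y$, repeat the following operation while the support $J$ of the remaining vector is nonempty and $\mu(J)\le\beta$. Take a probability vector attaining $\mu(J)$, and subtract the largest multiple of it that keeps the remainder nonnegative. The support shrinks each time.

We obtain $Y=Y'+Y''$ with $Y',Y''\ge0$. The corresponding parts $\xi',\xi''$ of $\xi$ satisfy
$$\|\xi'\|\le\beta\|Y'\|_1\le G',\qquad\|\xi''\|\ge\mu_k\|Y''\|_1.$$
Since $b_i\ge0$ and $\|x_s\|\le1$,
$$\|\xi\|^2\le2\langle\xi',x_s\rangle+2\alpha\|Y''\|_1\le2G'+2\eta(\|\xi\|+G').$$
Hence $\|\xi\|\le2\sqrt{G'}+2\eta$.

Case 2 occurs fewer than $2^N$ times. Summing over all pairs and using the Cauchy–Schwarz inequality, we get
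$$1\le\varrho\le\frac12+2\Big((N+3)2^N\underline\lambda^{-1/2}\sum_ng_n\Big)^{1/2}.$$
The claim follows from $\sum g_n\le2(2-\varrho)$. $\square$

*Proof of (b).* Let $k$ be the largest integer with $176k^2+1\le N$. Put
$$R=2^k,\qquad D=R^4,\qquad\theta=R^{-2},\qquad\Lambda=e^{R/20}.$$
For large $N$ we have $\underline\lambda\ge1/\Lambda$. Let $u_0=(1,0)$ and $\zeta(t)=(1,R(2t-3))$, and define
$$\psi(u)=\max_{1\le t\le2}t^{-D}\langle\zeta(t),u\rangle_+\qquad(u\in\mathbb R^2).$$

**Step 1: a short move reduces $\psi$ greatly.** We claim that
$$\|u\|\le1,\ \psi(u)\le\theta/2\quad\Longrightarrow\quad\psi(u-\theta u_0)\le e^{-R/8}\psi(u).\tag{3.9}$$
Indeed, suppose that $\langle\zeta(t),u\rangle>\theta$, and put $t'=t-\theta/(4R)$. On $[t',t]$, the function $\langle\zeta(\cdot),u\rangle$ varies by at most $\theta/2$. Its value at 1 is at most $\theta/2$, so $t'>1$. Therefore
$$t^{-D}\big(\langle\zeta(t),u\rangle-\theta\big)\le(t'/t)^D\psi(u)\le e^{-R/8}\psi(u).$$

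**Step 2: the half-spaces.** With $\Pi$ from Lemma 2.4, put $\Sigma=\{\zeta(t)/s:(t,s)\in\Pi\}$. Its support function $\sigma$ satisfies $\psi/e\le\sigma_+\le\psi$. As a projective image of $\Pi$, the polygon $\Sigma$ is an affine image of a polytope with $N'\le176k^2$ facets.

Suitably scaled slack variables identify this polytope with the intersection of the standard simplex in $\mathbb R^{N'}$ and a subspace $V$ containing a positive vector. Let $\phi_i$ be the projection of the $i$th coordinate vector onto $V^\perp$. Then, for some vectors $\chi_i\in\mathbb R^2$,
$$\Sigma=\Big\{\sum y_i\chi_i:\ y\ge0,\ \sum y_i=1,\ \sum y_i\phi_i=0\Big\}.$$
By linear programming duality,
$$\sigma(u)=\min_{w\in V^\perp}\max_i\big(\langle\chi_i,u\rangle+\langle\phi_i,w\rangle\big).$$
The $\phi_i$ span $V^\perp$ and have a strictly positive linear dependence. Thus $\max_i\langle\phi_i,w\rangle\ge c_1\|w\|$ on $V^\perp$ for some $c_1>0$.

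In $\mathbb R^2\times V^\perp\times\mathbb R$, take $p=(u_0,0,0)$ and the half-spaces $K(v_i)$ with
$$v_0=(0,0,-1),\qquad v_i=(\varepsilon^2\chi_i,\varepsilon\phi_i,1)\quad(1\le i\le N').$$
Repeat one of them, if necessary, to obtain $N$ half-spaces. For small $\varepsilon$ we have $1\le\|v_i\|\le2$. Also
$$\min_{w,r}\max_{i\ge0}\langle v_i,(u,w,r)\rangle=\varepsilon^2\sigma(u)/2.$$
Hence every $u$ has a lift $\hat u=(u,w_u,r_u)$ such that
$$h(\hat u)\le\varepsilon^2\psi(u),\qquad\text{while}\qquad h(u,w,r)\ge\varepsilon^2\psi(u)/11\quad\forall w,r.\tag{3.10}$$

Suppose that $\|u\|\le2$ and $h(u,w,r)\le\varepsilon^2$. The inequality for $v_0$ gives $r\ge-\varepsilon^2$. The other inequalities then give $\|w\|=O(\varepsilon)$ and $|r|=O(\varepsilon^2)$. We fix $\varepsilon$ so small that $\|(w,r)\|\le\theta/2$ at all such points.

**Step 3: the iterates keep almost all their norm.** Since $0\in\Omega$, we have $\|x_n\|\le1$. Put $t_0=0$, and for $j\ge1$ let $t_j$ be the first time at which $h(x_n)\le\varepsilon^2\Lambda^{-j}$. Let $G_j=\sum_{t_j\le n<t_{j+1}}g_n$.

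If $h(z)\le\varepsilon^2\Lambda^{-j-2}$, then Lemma 3.1(b) on this interval gives $2\sum Y_i\ell_i(z)\le2\Lambda^{-1/2}G_j\le G_j/2$. By Lemma 3.1(a),
$$G_j\le2\|x_{t_j}-z\|^2.$$

For $j=0$, let $z$ be the lift of $(1,2/R)$. This is allowed because $\psi(1,2/R)\le3(4/5)^D\le\Lambda^{-2}$. It gives $G_0\le18/R^2$.

For $j\ge1$, let $u$ be the planar part of $x_{t_j}$. Then $\psi(u)\le11\Lambda^{-j}\le\theta/2$, and (3.9) gives $\psi(u-\theta u_0)\le\Lambda^{-j-2}$ for large $R$. Taking for $z$ the lift of $u-\theta u_0$, we get $G_j\le8\theta^2$.

Put $J=15R^3$, so that $\sum_{j<J}G_j=O(1/R)$. All $b_i$ vanish, so (3.1) with $z=0$ gives $\|x_{t_J}\|^2\ge1-O(1/R)$.

**Step 4: the limit is near $-p$.** The planar part $(u_1,u_2)$ of $x_{t_J}$ satisfies $\psi(u_1,u_2)\le11e^{-3D/4}\le2^{-D-1}$. Taking $t=1$ and $t=2$, we obtain $u_1+R|u_2|\le1/2$. Thus $u_1\le1/2$ and $|u_2|\le3/(2R)$. Together with Step 3, this forces $\|x_{t_J}+p\|=O(1/R)$.

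Since $\psi(-u_0)=0$, the lift of $-u_0$ lies in $\Omega$, within $\theta/2$ of $-p$. Lemma 3.1(c) now gives $\|x_\infty+p\|=O(1/R)$. In particular $p\notin\Omega$. As $\operatorname{dist}(p,\Omega)\le1$, we conclude that $2-\varrho=O(2^{-k})$. $\square$

## 4. ILLUSTRATION

For $N=d=4$, the vectors (3.2) are
$$(1,-2,1,0),\qquad(1,2,1,0),\qquad(0,0,-1,1),\qquad(0,0,-1,-2).$$
Eliminating the third and then the fourth coordinate gives the planar normals $(1,\pm2)$ and $(1,\pm\frac23)$. The last two define redundant inequalities, but the method can still imitate projections onto them. The planar orbit is
$$(1,0)\ \to\ \tfrac25(2,1)\ \to\ \tfrac{14}{65}(2,3)\ \to\ \tfrac{14}{169}(-2,3)\ \to\ \tfrac{98}{845}(-2,1).$$
The last point, padded with zeros, is feasible, whereas the nearest feasible point to $p$ is $0$. The lifting in Theorem 3.1 therefore gives $\varrho_4>1.237$.

Each further pair of half-spaces squares the number of imitated half-planes. Table 1 lists the resulting bounds.

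**Table 1.** Bounds from Theorem 3.1 with $d=N$

| $N$ | Imitated half-planes | Upper bound on $2-\varrho_N$ |
|---|---|---|
| 8 | $2^{8}$ | $0.375$ |
| 10 | $2^{16}$ | $0.024$ |
| 12 | $2^{32}$ | $9.2\cdot10^{-5}$ |
| 14 | $2^{64}$ | $1.4\cdot10^{-9}$ |

## 5. CONCLUSION

We examined how well the method of [2] solves the best approximation problem without its upper-level step, for $N$ half-spaces and no split constraint. The results are these.

- (i) Over all admissible weights, the factor 2 can be improved by a doubly exponentially small amount and by no more: $2-\varrho_N=2^{-2^{\Theta(N)}}$.
- (ii) The best constant in (1.3) for $N$ hyperplanes is $c_N=2^{2^{\Theta(N)}}$.
- (iii) For equal weights and a fixed relaxation, the worst-case gap is at least of order $N^{-3/2}2^{-N}$.
- (iv) For each large $N$, a single instance forces $\varrho\ge2-2^{-c_0\sqrt N}$ for all parameters with $\underline\lambda\ge2^{-N}$. No rule for choosing such parameters can replace the upper-level step.

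We have not closed the gap between the exponents $N$ and $\sqrt N$ in (iii) and (iv), and we have not determined the constants hidden in $\Theta(N)$.
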